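# Finite-State Scientists: Chance as a Substitute for Memory

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how much an inquirer needs to remember. We explain the question, relate it to earlier work, and then outline the answer.

### 1.1 Inquiry and forgetting

A child keeps little of what she hears, whereas the scientists of Learning Theory may usually keep everything. The gap is especially wide in the model-theoretic paradigms of [Osherson *et al.*, 1994]. There, individuals are drawn at random from a countable structure, and the scientist has a complete record of the relations among all those drawn so far. For problems defined by a first-order theory, that chapter shows that a Turing machine with access to the theory does as well as any scientist, and that random sampling brings no advantage. Its Section 10 counts the absence of limits on memory, and on the time spent per datum, among the main defects of these paradigms.

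We impose very severe limits. Our scientist is a deterministic finite automaton. She has no clock, no tape, and no access to her past conjectures. She can keep a fixed number of individuals in view, but they are anonymous: all she sees is which basic formulas they satisfy.

We prove that when frequencies obey Zipf's law, these limits cost nothing. Every problem solved by a computable scientist with perfect recall is solved by such an automaton. For binary relations, nine individuals in view always suffice. We also determine exactly which distributions have this effect. They are those whose tail is not too thin and in which only finitely many individuals share their probability with another.

### 1.2 Earlier work

The memory-limited learners of [Wexler & Culicover, 1980] and [Lange & Zeugmann, 1996] may reread their last conjecture, which can code an unbounded record of the data. When memory is instead measured in bits, bounds on it restrict learning [Freivalds *et al.*, 1995, Kinber & Stephan, 1995]. For recent work on bounded memory in language generation, see [Kleinberg *et al.*, 2026].

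The closest results belong to statistics, and are surveyed in [Berg *et al.*, 2023]. A finite automaton cannot even distinguish two nondegenerate coins with vanishing error [Hellman & Cover, 1970]. The constructions of [Cover, 1969] and [Hirschler & Cover, 1975] escape this bound by letting the transition rule depend on time, which amounts to supplying an unbounded clock. Our machines get no such help. They are essentially the register automata of [Kaminski & Francez, 1994], whose emptiness problem is decidable. We know of no earlier result showing that random input makes them universal.

Several tools are borrowed. Building new coins from old ones goes back to [von Neumann, 1951], and is analyzed for automata in [Mossel & Peres, 2005]. The use of ever stricter trials with summable errors is Cover's. We also use Minsky's two-counter machines, and the parity construction of [Cai *et al.*, 1992] in the bijective form of [Hella, 1996].

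### 1.3 Scope of the paper

Section 2 gives the definitions and Section 3 the principal theorem. Section 4 treats elementary classes. Section 5 allows data that are noisy, positive, or statistically dependent. Section 6 discusses limitations. Proofs are in the appendix.

## 2 Basic concepts

### 2.1 Structures, data, success

We work in the second paradigm of [Osherson *et al.*, 1994, Sec. 8]. All structures have the same countably infinite domain $\mathbf D$. A vocabulary is finite and consists of constants and relation symbols, identity among them. Its greatest arity is denoted $r$, so $r\ge2$. The *diagram* of a tuple is the set of basic formulas it satisfies.

The class of everywhere positive probability distributions on $\mathbf D$ is denoted $\mathbf P$. Given $P\in\mathbf P$, we call $P(x)$ the *weight* of $x$. The *data* $d_0,d_1,\dots$ are drawn independently from $P$. A *scientist* is a total function that maps the diagram of $(d_0,\dots,d_n)$ to a conjecture. Conjectures are words over a finite alphabet in which sentences can be spelled. A scientist *converges* to a word if all but finitely many of her conjectures are that word.

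A *problem* is a pair $(\mathcal K,\mathrm X)$, where $\mathcal K$ is a collection of structures and $\mathrm X$ a set of sentences, for some vocabulary. A scientist *solves it on* $P$ just in case, in every $\mathcal S\in\mathcal K$, she converges with probability 1 to some member of $\mathrm X$ true in $\mathcal S$. She solves it *absolutely* if this happens on every data sequence that exhausts $\mathbf D$. An absolute solution is a solution on every $P\in\mathbf P$.

### 2.2 Finite scientists

(1) DEFINITION: A *scientist of span $k$* has a set of states, an initial state, a transition table, and $k$ registers. Each register holds one individual, initially $d_0$. Suppose the registers hold $x_1,\dots,x_k$ when the datum $d$ arrives. From the current state and the diagram of $(x_1,\dots,x_k,d)$, the table determines:

(a) the next state;

(b) which of $x_1,\dots,x_k,d$ each register is to hold next;

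(c) a string to be uttered, possibly empty.

Her current conjecture is the last bracket-free word $w$ such that $\langle w\rangle$ occurs in the concatenation of her utterances. It is empty if there is none. She is *finite* just in case she has finitely many states.

Finite scientists are computable, and spend constant time on each datum.

### 2.3 Distributions

(2) DEFINITION: Let $P\in\mathbf P$ and integers $h\ge1$, $z\ge0$ be given.

(a) $P$ is *$h$-tailed* just in case $P\{x\mid P(x)\le t\}\ge t^h$ for all sufficiently small $t>0$. It is *long-tailed* just in case it is $h$-tailed for some $h$.

(b) An individual is *tied* just in case some other individual has the same weight.

(c) $\mathbf P(h,z)$ is the class of $h$-tailed distributions with at most $z$ tied individuals.

(3) EXAMPLE: Suppose the weights are $p_1>p_2>\cdots$, with $p_{n+1}\ge p_n^2$ for all large $n$. For small $t$, the first weight not exceeding $t$ is at least $t^2$. So $P\in\mathbf P(2,0)$. This covers every Zipf law $p_n\propto n^{-s}$ and every geometric law, however the individuals are ranked. The law $p_n\propto2^{-n!}$ is not long-tailed.

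## 3 Finite scientists versus computable scientists

### 3.1 The principal theorem

(4) THEOREM: Let $P\in\mathbf P$ be given. The following conditions are equivalent.

(a) Every problem solved on $P$ by a computable scientist is solved on $P$ by a finite scientist.

(b) $P$ is long-tailed, and only finitely many individuals are tied.

The implication from (b) to (a) follows from a more uniform statement. The finite scientist need not know $P$, and her span does not depend on the scientist she replaces.

(5) PROPOSITION: Let computable scientist $\Psi$ and numbers $h,z$ be given. There is a finite scientist $\Phi$ of span $r+z+7$ with the following property. Suppose that $P\in\mathbf P(h,z)$, and that $\Psi$ converges with probability 1 in structure $\mathcal S$. Then there is a word to which $\Psi$ converges with positive probability and $\Phi$ converges with probability 1.

The meaning of the conjectures plays no role here. They may equally be grammars, names of isomorphism types, or sentences of a stronger logic.

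(6) EXAMPLE: Let the vocabulary contain a single unary predicate besides identity, and suppose that it holds of $n$ individuals, where $n$ is finite but unknown. One finite scientist of span 9 converges to the numeral for $n$, for every $n$ and under every Zipf law. Another converges to the correct answer to "Does the $n$th Turing machine halt?"

### 3.2 How chance stands in for memory

The simulation passes through an intermediate device, which has few registers but an unlimited tape.

(7) DEFINITION: A *$k$-probe* is a Turing machine with $k\ge1$ registers for individuals and four further kinds of instruction:

(a) load the next datum into a register;

(b) branch on whether the next datum equals the content of a register;

(c) branch on whether an atomic formula holds of the contents of the registers;

(d) utter a symbol.

It begins by loading all its registers. Its conjectures are defined as in (1).

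Proposition (5) is the composition of the next two lemmas.

(8) LEMMA: For every computable $\Psi$ and every $z$ there is an $(r+z)$-probe $\Pi$ such that the following holds for all $\mathcal S$, and all $P$ with at most $z$ tied individuals. If $\Psi$ converges with probability 1, then there is a word to which $\Psi$ converges with positive probability and $\Pi$ converges with probability 1.

(9) LEMMA: For every $k$-probe $\Pi$ and every $h$ there is a finite scientist $\Phi$ of span $k+7$ such that the following holds for all $\mathcal S$, all $h$-tailed $P$, and all words $\theta$. If $\Pi$ converges to $\theta$ with probability 1, then so does $\Phi$.

The idea of (8) is that an individual's frequency can serve as its name. The probe measures the frequency, lets the individual go, and later finds it again.

Lemma (9) is the heart of the matter. To hold an individual is to possess a coin, which shows heads when that individual recurs. With such coins the automaton can walk from rare individuals to far rarer ones. If walks are stopped at random, their endpoints have such different weights that they can be ranked almost without error. They then behave like uniform random real numbers, whatever the shape of $P$. A counter with value $n$ is stored as one of these numbers, of size about $\beta^{n+1}$ for a very small $\beta$. The counters are fallible, but they are rebuilt from ever rarer individuals, so that only finitely many computations go wrong.

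### 3.3 The two obstacles

The implication from (4)a to (4)b follows from the next two propositions. In each, $\mathcal K$ is closed under isomorphism and $\mathrm X$ has the form $\{\theta,\neg\theta\}$.

(10) PROPOSITION: Some problem is solved absolutely by a computable scientist, but by no finite scientist on any $P$ that fails to be long-tailed.

(11) PROPOSITION: Some problem is solved absolutely by a computable scientist, but by no scientist of finite span on any $P$ with infinitely many tied individuals. This holds even if infinitely many states are allowed.

In particular, the problem of (10) has a finite solver that works under every Zipf law, but none that works absolutely. So chance does help finite scientists.

## 4 Elementary classes

Let $mod(T)$ be the class of models of $T$ with domain $\mathbf D$. For such classes no condition on $P$ is needed, provided that the span may depend on the problem. Nor need the original solver be computable.

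(12) PROPOSITION: Let $T$ and $\mathrm X$ be arbitrary sets of sentences. Suppose that some scientist solves $(mod(T),\mathrm X)$ on some $P\in\mathbf P$. Then a finite scientist solves it on every $P\in\mathbf P$.

This is a short consequence of compactness and [Osherson *et al.*, 1994, Lemma (43)]. The scientist it provides can be derailed by a single false observation. The next section removes that defect, and also the dependence of the span on $T$.

## 5 More refined paradigms

Real data contain errors, offer little negative evidence, and are not independent. The simulation survives all three complications together.

(13) DEFINITION:

(a) Let $\tau\in(0,1)$ be rational. Under *$\tau$-reports*, identity is observed correctly. Every other atomic formula is reported as true at random, independently for each formula and each moment. The probability of this depends only on the relation and the individuals concerned. It is above $\tau$ if the formula is true and below $\tau$ if it is false.

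(b) A *source of order $j$* is a random data sequence in which the distribution of the next datum, given the past, depends only on the last $j$ data. These distributions are its *transition laws*. The source is *recurrent* if, with probability 1, its first $j$ data recur infinitely often as a block.

Random errors at any rate below $1/2$ give $\frac12$-reports. Clause (a) also covers positive, incomplete data, where false formulas are never reported and true ones only occasionally.

(14) PROPOSITION: Suppose that a computable scientist solves $(\mathcal K,\mathrm X)$ on every $P\in\mathbf P(h,0)$. Let $\tau$ and $j$ be given. Then one finite scientist of span $r+j+7$ solves $(\mathcal K,\mathrm X)$ under all $\tau$-reports, from every recurrent source of order $j$ whose transition laws lie in $\mathbf P(h,0)$.

Finite scientists are computable, so (12) yields:

(15) COROLLARY: The conclusion of (14) holds for every problem $(mod(T),\mathrm X)$ that any scientist solves on any $P\in\mathbf P$.

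With noise, the tail condition is needed for even the simplest question. It marks exactly when registers overcome the obstacle found by Hellman and Cover.

(16) PROPOSITION: Suppose that a unary predicate holds of all individuals or of none, and that each report about it is wrong with probability $1/3$. Some finite scientist converges with probability 1 to the correct alternative on $P$ if and only if $P$ is long-tailed.

## 6 Concluding remarks

Theorem (4) concerns the range of solvable problems, and should not be read as a model of what children do. Three qualifications matter.

(a) The simulation is extremely slow. We claim nothing about the number of data needed.

(b) Identity must be observed without error, even in Section 5.

(c) A register can hold any of infinitely many individuals, so the scientist has infinitely many configurations. The point of the theorem is that she can use this capacity although she cannot inspect an individual or manufacture one.

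Subject to these qualifications, the result bears on a familiar argument in comparative grammar. One hopes to narrow the class of learnable languages by appeal to the child's poor memory. In the present paradigm, under Zipf's law, a limit on states together with a modest span excludes nothing that computability does not already exclude. Further restrictions must come from elsewhere, for instance from speed.

We leave open the least constant that can replace 7 in (5), and the power of finite scientists who must converge quickly.

## 7 Appendix: Proofs

We often use the fact that subroutines which read disjoint stretches of data have independent sources of randomness. A step that needs no datum simply ignores one.

### 7.1 Proof of Lemma (8)

The probe has $r$ working registers and $z$ reference registers. A *setting* consists of a positive integer $s$ and the contents $\bar c$ of the references. Relative to a setting, we define two operations.

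- To *label* a held individual $x$, record which references equal $x$, and how many of the next $s$ data equal $x$.
- To *recall* a label $\lambda$, repeatedly load a datum and label it, until the label obtained is $\lambda$.

Consider the experiment of drawing $x$, obtaining its label $\lambda$, and recalling $y$ from $\lambda$. It ends with probability 1, and $(y,\lambda)$ has the same distribution as $(x,\lambda)$. Let $\varepsilon(s,\bar c)$ be the probability that $y\ne x$.

(17) FACT: If $\bar c$ includes every tied individual, then $\varepsilon(s,\bar c)\to0$ as $s\to\infty$.

*Proof:* Given $\eta>0$, choose a finite $F$ with $P(F)>1-\eta$. Weights accumulate only at 0. So there is $\delta>0$ such that the weight of each member of $F$ is more than $2\delta$ from every different weight.

Let $g(\lambda)$ be the reference marked in $\lambda$, if there is one. Otherwise let it be the unique individual whose weight is within $\delta$ of the recorded frequency, if there is one. By the law of large numbers, $g(\lambda)=x$ with probability above $1-\eta$ for large $s$. The same then holds of $y$. Hence $\varepsilon(s,\bar c)<2\eta$. ■

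**Calibration.** Let rational $\eta\in(0,1)$ be given. For $s=1,2,\dots$, the probe loads fresh references and estimates $\varepsilon(s,\bar c)$ by repeating the experiment. This takes two working registers. Using Hoeffding's inequality, it makes enough repetitions for the estimate to be within $\eta/4$, except with probability $\eta2^{-s}$. It stops at the first estimate that is at most $\eta/2$.

The probability of stopping at a setting with $\varepsilon>\eta$ is at most $\eta$. To see that the search stops, fix one $\bar c$ as in (17). For every large $s$, round $s$ loads $\bar c$ and stops with probability at least $P^z(\bar c)/2$.

**Sampling.** To obtain the diagram of $n$ independent data, the probe calibrates, then draws and labels $x_1,\dots,x_n$, writing the labels on its tape. For each atomic formula in $n$ variables, it recalls the at most $r$ individuals concerned and tests the formula.

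Suppose this takes $n'$ recalls. The result is the diagram of $(x_1,\dots,x_n)$ except with probability $(n'+1)\eta$. Since $n'$ is known beforehand, this error can be made as small as desired.

**Choosing a conjecture.** Let $q_m(w)$ be the probability that $\Psi$ conjectures $w$ on $m$ data. Let $q(w)$ be the probability that she converges to $w$. Since she converges with probability 1, we have $q_m(w)\to q(w)$, and $q(w)>0$ for some $w$.

Enumerate effectively the pairs $(w,j)$ with $j\ge1$. Call $(w,j)$ *sound* if $q_m(w)\ge1/j$ for all $m\ge j$. Sound pairs exist. If $\theta$ is the word in the first of them, then $q(\theta)>0$.

In round $n$, the probe estimates $q_m(w)$ for all $m\le n$ and all $w$ in the first $n$ pairs. By sampling and Hoeffding's inequality, it can make all the estimates accurate to within $1/n$, except with probability $2^{-n}$. A pair $(w,j)$ *passes* if its estimates are at least $1/j-1/n$ for $j\le m\le n$. The probe utters $\langle w\rangle$ for the first of these $n$ pairs that passes, if any does.

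By Borel–Cantelli, with probability 1 the estimates are accurate in all late rounds. In those rounds the first sound pair passes. Each earlier pair $(w,j)$ has $q_m(w)<1/j$ for some fixed $m\ge j$, and fails once $n\ge m$ and $2/n<1/j-q_m(w)$. So the probe converges to $\theta$. ■

### 7.2 Proof of Lemma (9)

The construction depends only on $\Pi$ and $h$. For its analysis, fix $\mathcal S,P,\theta$ as in the lemma. "Small" means below a positive constant that may depend on all of these.

#### 7.2.1 Coins

A *coin* is a subroutine that returns heads or tails. Its *bias* is the probability of heads. For a held individual $x$, the coin $[x]$ reads a datum and shows heads if it equals $x$.

Let coins $A,B$ have positive biases $\alpha,\alpha'$. The coin $AB$ tosses both, and shows heads if both do. Powers are defined likewise. The coin $A/B$ tosses both repeatedly until at least one shows heads, and returns the last outcome of $A$. Its bias is $\alpha/(\alpha+\alpha'-\alpha\alpha')$. Hence:

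(18) The bias of $A/B$ lies between $\alpha/(\alpha+\alpha')$ and $\alpha/\alpha'$. Its probability of tails is at most $\alpha'/\alpha$.

All subroutines below are nested to a fixed depth, so finitely many states suffice to run them.

#### 7.2.2 Finding rare individuals

STEP$(x)$ loads a datum $y$ and tosses $[x]^3/[y]$ a total of $3h+2$ times. If all tosses show heads, it returns $y$. Otherwise it tries again.

(19) FACT: If $p=P(x)$ is small, then STEP$(x)$ has weight at most $p^2$, except with probability $p$.

*Proof:* By (18), a single attempt returns an individual of weight above $p^2$ with probability at most $p^{3h+2}$. The individuals of weight at most $p^3$ have total weight at least $p^{3h}$. Each of them passes the tosses with probability at least $2^{-(3h+2)}$. So the chance of a bad result is at most $2^{3h+2}p^2\le p$. ■

WALK$(x)$ sets $w:=\text{STEP}(x)$. Then, for as long as $[x]$ shows tails, it sets $w:=\text{STEP}(w)$. It returns $w$. This uses two scratch registers, for $w$ and $y$. From any $x$, the walk halts with probability 1, and has positive probability of returning any given individual.

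(20) FACT: Let $p=P(x)$ be small, and let $w$ be the result of WALK$(x)$.

(a) $P(w)\le e^{-1/p}$, except with probability $3\sqrt p$.

(b) For each $v>0$, the probability that $v\sqrt p<P(w)<v/\sqrt p$ is at most $3p$.

*Proof:* Put $w_0=x$ and $w_{i+1}=\text{STEP}(w_i)$. Then $w$ is distributed as $w_I$, where $I$ is independent of this sequence and equals $i\ge1$ with probability $p(1-p)^{i-1}$. Call the sequence *regular* if $P(w_{i+1})\le P(w_i)^2$ for all $i$. By (19), it fails to be regular with probability at most $p+p^2+p^4+\cdots\le2p$.

For (a), we have $I\ge1/\sqrt p$ except with probability $\sqrt p$. On a regular sequence this gives $P(w_I)\le p^{2^I}\le e^{-1/p}$.

For (b), each weight in a regular sequence is at most $p$ times the preceding one. So at most one of them lies in the stated interval. The probability that $I$ is its index is at most $p$. ■

#### 7.2.3 Imitating random real numbers

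Suppose that an individual $c$ of small weight $\gamma$ is held. A *draw* is a call to WALK$(c)$. To *compare* the results $y,y'$ of two different draws, toss $[y]/[y']$, and declare $y$ the greater on heads. Below, each comparison is prompted by a new draw, and each draw prompts at most one comparison.

In an *ideal* run of a procedure, draws return independent uniform numbers in $(0,1)$, and comparisons are exact.

(21) FACT: The real and ideal runs can be coupled so that, except with probability $3\gamma M^2+\sqrt\gamma M$, they take the same steps as long as at most $M$ draws have been made.

*Proof:* Let $\nu$ be the distribution of WALK$(c)$. List $\mathbf D$ by nonincreasing weight. In this order, lay intervals $J_x$ of length $\nu(x)$ from right to left in $(0,1)$. Let $U_1,U_2,\dots$ be the ideal draws, and let $y_i$ be the $x$ with $U_i\in J_x$. The $y_i$ are independent with distribution $\nu$, so they may serve as the real draws. If $y_i$ is heavier than $y_j$, then $U_i>U_j$.

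By (20)b, except with probability $3\gamma M^2$, any two of the first $M$ real draws differ in weight by a factor of at least $1/\sqrt\gamma$. In that case, by (18), each comparison agrees with the ideal one except with probability $\sqrt\gamma$. All other instructions read separate data, and can be given the same outcomes in both runs. ■

#### 7.2.4 Counters

We describe the counters in ideal terms. For a stored draw $u$, the coin $B_u$ makes a new draw and shows heads if it is below $u$. Its bias is $u$.

For a coin $A$, the subroutine MIN$(A)$ makes a draw, and makes another each time $A$ shows tails, stopping at the first heads. It returns the least of these draws. Draws made inside $A$ are not candidates. One register holds the running minimum.

If $A$ has bias $\alpha$ and $0<v<1$, the result exceeds $v$ with probability
$$\sum_{i\ge1}\alpha(1-\alpha)^{i-1}(1-v)^i=\frac{\alpha(1-v)}{\alpha+v-\alpha v}\le\frac\alpha v .$$
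The complementary probability is $v/(\alpha+v-\alpha v)\le v/\alpha$. Hence, for $L\ge2$:

(22) In an ideal run, MIN$(A)$ lies between $\alpha/L$ and $\alpha L$, except with probability $2/L$.

Now suppose that an individual $b$ of weight $\beta$ is also held. A *counter* is a register holding a draw $u$, and is operated as follows.

| Operation | Subroutine |
|---|---|
| clear | $u:=\text{MIN}([b])$ |
| add one | $u:=\text{MIN}(B_u[b])$ |
| subtract one | $u:=\text{MIN}(B_u/[b])$ |
| test | toss $B_u^2/[b]^3$, and answer "zero" on heads |

(23) FACT: Let $N\ge1$ and $L\ge2$. Suppose that $\beta$ is small, that $(2L)^{4N}\le1/\beta$, and that $\gamma\le e^{-1/\beta}$. Consider a program that first clears its counters, and subtracts only from a counter that has just tested nonzero. In its real run, except with probability $4N/L$, all tests among the first $N$ counter operations are answered correctly.

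*Proof:* Consider first the ideal run. We maintain the following invariant: after $i\le N$ operations, a counter whose correct value is $n$ holds a number $u$ with
$$(2L)^{-i}\le u/\beta^{n+1}\le(2L)^i .$$
By the hypothesis on $\beta$, this implies $\beta^{n+5/4}\le u\le\beta^{n+3/4}$.

The coins used to clear and to add have biases $\beta$ and $u\beta$. When we subtract, $n\ge1$, so $u\le\beta$. By (18), the coin used then has bias between $u/(2\beta)$ and $u/\beta$. So by (22), each of these operations preserves the invariant except with probability $2/L$.

For a test, $n=0$ gives $u^2\ge\beta^{5/2}$, whereas $n\ge1$ gives $u^2\le\beta^{7/2}$. By (18), the test errs with probability at most $\sqrt\beta$.

Stop the run after $N$ operations, or at the first of these failures. By Wald's identity, the expected numbers of draws in the four operations are at most
$$1/\beta,\qquad 2/(u\beta),\qquad (2\beta/u)(1+1/\beta),\qquad 2/\beta^3,$$
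respectively. Since $n\le N$ and $\beta\le4^{-4}$, each is at most $\beta^{-(N+3)}$. By Markov's inequality, the stopped run makes at most $M=\beta^{-(N+4)}$ draws, except with probability $N\beta$.

We have $N\le\log(1/\beta)$, so $\log M=O(\log^2(1/\beta))$. As $\gamma\le e^{-1/\beta}$, the error in (21) is at most $\beta$ when $\beta$ is small. The total probability of failure is thus at most
$$N(2/L+\sqrt\beta)+N\beta+\beta\le4N/L,$$
where we use $\sqrt\beta\le(2L)^{-2}$. ■

#### 7.2.5 The finite scientist

Define a program $\Pi^*$, which starts with an individual $a$ in the first register of $\Pi$. It tosses $[a]$ until heads appears. Let $m$ be the number of tosses. It then runs $\Pi$ afresh $m$ times, silently, for $m$ steps each. Finally it utters $\langle w\rangle$, where $w$ is a most frequent one of the $m$ resulting conjectures, and halts.

For large $m$, each of these independent runs yields $\theta$ with probability at least $3/4$. By Hoeffding's inequality, $w=\theta$ except with probability $e^{-m/8}$. Let $p=P(a)$. The probability that $m<p^{-1/2}$ is at most $\sqrt p$, and the probability that $m>p^{-2}$ is at most $p$. Hence:

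(24) If $p$ is small, then $m\le p^{-2}$ and $w=\theta$, except with probability $3\sqrt p$.

The running time of $\Pi^*$ is polynomial in $m$. By the construction in [Minsky, 1967, Ch. 14], the tapes of a Turing machine can be replaced by two counters. The simulation proceeds step by step, so the instructions of (7) can be left in place. During $t$ steps, the tapes are coded by integers of size $2^{O(t)}$, and these become the exponents in a product of prime powers. So $t$ steps take $2^{2^{O(t)}}$ instructions.

Write $\exp_j$ for the $j$-fold iterate of the exponential function. If $p$ is small and $m\le p^{-2}$, the counter version of $\Pi^*$ therefore halts within
$$N=\lceil\exp_3(1/p)\rceil$$
instructions, including the two that clear the counters.

The scientist $\Phi$ works in *epochs*. Each starts with some individual $a$ in the first register, initially $d_0$.

1. Apply WALK five times in succession, starting from $a$, and call the result $b$. Set $c:=\text{WALK}(b)$.
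2. Execute the counter version of $\Pi^*$ with the subroutines of Section 7.2.4. Before each instruction toss $[b]$, and break off the execution on heads.
3. Set $a:=c$.

Beyond the $k$ registers of $\Pi$, this takes seven: two for $b$ and $c$, two counters, one running minimum, and two for WALK.

Every epoch ends with probability 1, even if the counters malfunction. Indeed, all the real coins have positive bias, so every subroutine halts, and the tosses of $[b]$ bring step 2 to an end.

Call an epoch *good* if it utters exactly $\langle\theta\rangle$, and $P(c)\le p/4$, where $p$ is the weight of its starting individual.

(25) FACT: If $p$ is small, the epoch is good except with probability $26\sqrt p$.

*Proof:* Six applications of (20)a show that, except with probability $18\sqrt p$, we have $1/\beta\ge\exp_5(1/p)$ and $\gamma\le e^{-1/\beta}\le p/4$. Assume this, and put $L=N/p$. For small $p$ we have $(2L)^{4N}\le\exp_5(1/p)$, so (23) applies.

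Couple step 2 with a run of $\Pi^*$ that has perfect counters and receives the same data at its probe instructions. The two agree until a test errs or the execution is broken off. During $N$ instructions, these events have probability at most $4N/L=4p$ and $N\beta\le p$, respectively. Adding the error in (24) gives at most $21\sqrt p+5p$. ■

Choose a small $p_0$ with $52\sqrt{p_0}\le1/2$. Suppose an epoch starts with weight at most $p_0$. Then it and all later epochs are good with probability at least
$$1-26\sqrt{p_0}\,(1+\tfrac12+\tfrac14+\cdots)\ge\tfrac12 .$$
Only finitely many individuals have weight above $p_0$. From each of them, an epoch has positive probability of ending with $P(c)\le p_0$.

Let $Z$ be the event that all but finitely many epochs are good. We have shown that its conditional probability at the start of any epoch is bounded below by a positive constant. By Lévy's zero-one law, $Z$ has probability 1. On $Z$, the scientist $\Phi$ converges to $\theta$. ■

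### 7.3 Proof of Proposition (10)

Suppose that $P$ is not long-tailed. Choose $t_1>t_2>\cdots$ tending to 0 so that the finite sets $F_i=\{x\mid P(x)>t_i\}$ satisfy
$$P(\mathbf D-F_i)<t_i^{\,i}.$$
The $t_i$ may be taken to decrease as fast as we like.

(26) LEMMA: Let a process move in a finite directed graph, along one edge for each datum after $d_0$. Suppose there is $\kappa\in(0,1]$ such that the following holds for all large $i$. Whenever all data so far lie in $F_i$, each edge leaving the current vertex has conditional probability at least $\kappa t_i$ of being taken on a datum from $F_i$. Suppose also that, with probability 1, the process eventually stays in a set $V$ of vertices. Then with positive probability it reaches a vertex all of whose paths lie within $V$.

*Proof:* Suppose not, and let $\ell$ be the number of vertices. Then, with probability 1, every vertex visited has a path of length less than $\ell$ to a vertex outside $V$.

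Put $n=\lceil t_i^{-\ell-1}\rceil$, and consider $n$ consecutive blocks of $\ell$ data, starting after time $n\ell$. The probability that all data up to time $2n\ell$ lie in $F_i$, and that the process is in $V$ from time $n\ell$ to time $2n\ell$, is at most
$$(1-(\kappa t_i)^\ell)^n\le e^{-\kappa^\ell/t_i}.$$
The probability that one of these data lies outside $F_i$ is at most $(2n\ell+1)t_i^{\,i}$. Both bounds tend to 0 as $i\to\infty$. But the probability of staying in $V$ from time $n\ell$ onward tends to 1, a contradiction. ■

Let $E$ be binary, and let $\theta$ be $\forall x\exists y(x\ne y\wedge Exy)$. Let $\mathcal K$ consist of the equivalence relations whose class sizes have a finite maximum, and in which $\theta$ holds just in case this maximum is even. A computable scientist solves $(\mathcal K,\{\theta,\neg\theta\})$ absolutely, by following the parity of the largest class seen so far.

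Suppose that a finite $\Phi$ of span $k\ge1$ solves the problem on $P$. By adding finitely many states, we may assume that her state records whether her current conjecture is $\theta$.

Arrange that each of $F_1,F_2-F_1,\dots$ has at least $3k+3$ members. Divide each into classes of sizes between $k+1$ and $2k+2$, at least one having size $2k+2$. This defines $\mathcal S_0\in\mathcal K$, in which $\theta$ is true. Let $\mathcal S_1$ have one singleton class, and all other classes of size $2k+3$. Then $\mathcal S_1\in\mathcal K$, the sentence $\theta$ is false in it, and $\mathcal S_0$ embeds in it.

Form the finite graph whose vertices pair a state of $\Phi$ with a diagram of her registers. Its edges are the transitions possible in equivalence relations. A new datum either equals a held individual, or is another member of the class of one, or is inequivalent to them all. If $i>k$ and the held individuals lie in $F_i$, then in $\mathcal S_0$ each possibility is realized by a member of $F_i$.

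So (26) applies in $\mathcal S_0$, with $\kappa=1$ and with $V$ the set of vertices at which the conjecture is $\theta$. Hence some finite data sequence commits $\Phi$ to $\theta$ forever, in any equivalence relation. A sequence with the same diagram has positive probability in $\mathcal S_1$. So $\Phi$ fails there. ■

### 7.4 Proof of Proposition (11)

A *system* is a finite set of equations $u+v+w=e$ over the two-element field. Each equation has three distinct unknowns, and no two have the same three. A system determines a finite structure as follows.

- It has elements $(v,0)$ and $(v,1)$ for each unknown $v$, paired by a binary relation $E$.
- A ternary relation $H$ holds of $(u,i),(v,j),(w,l)$ just in case the system contains the equation $u+v+w=i+j+l$.

Solubility can be decided from the isomorphism type of this structure. It means that one element can be chosen from each pair so that, whenever $H$ holds somewhere on three pairs, it holds of the three chosen elements.

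Add a unary $G$ and a binary $R$, and let $\theta$ be $\exists x\forall y(Gy\vee Rxy)$. Let $\mathcal K$ consist of the structures in which $(G,E,H)$ is isomorphic to the structure of a system, and $\theta$ holds just in case that system is soluble. Since $G$ is finite, it is eventually seen in full. So a computable scientist solves $(\mathcal K,\{\theta,\neg\theta\})$ absolutely.

Let $P$ have infinitely many tied individuals, and suppose that $\Phi$, of span $k$, solves the problem on $P$. Choose a number $s$, and a finite, connected, bridgeless cubic graph $\Gamma$ with more than $s$ vertices, such that:

(27) For every set $Z$ of at most $k+1$ edges,

(a) $\Gamma-Z$ has at most one component with more than $s$ vertices;

(b) some vertex is at distance more than $s$ from all endpoints of edges in $Z$.

Such graphs exist. For some constant $c>0$ there are arbitrarily large 3-connected cubic graphs in which every set $W$ of at most half the vertices has at least $c|W|$ outgoing edges; random cubic graphs will do [Bollobás, 1988, Bollobás, 2001]. Then (a) holds with $s=\lceil(k+1)/c\rceil$, and (b) holds once the graph is large.

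Take the edges of $\Gamma$ as unknowns. Let $\Sigma$ say that the three edges at each vertex sum to 0. Let $\Sigma'$ be the same, except that the sum at one vertex is 1. Then $\Sigma$ is soluble. The equations of $\Sigma'$ add up to $0=1$, so it is not.

There are infinitely many disjoint pairs of individuals of equal weight. Identify each $\{(v,0),(v,1)\}$ with such a pair, and let $G$ be their union. For $R\subseteq(\mathbf D-G)^2$, let $\mathcal S_R$ and $\mathcal S'_R$ be the resulting structures for $\Sigma$ and $\Sigma'$.

(28) FACT: The sequence of conjectures of $\Phi$ has the same distribution in $\mathcal S_R$ as in $\mathcal S'_R$.

*Proof:* For an assignment $f$ to the unknowns, let $\pi_f$ send $(v,i)$ to $(v,i+f(v))$ and fix all individuals outside $G$. This permutation preserves $P$.

Say that $f$ has *defect* $\rho$ if the only equation of $\Sigma'$ it violates is the one at vertex $\rho$. In that case, a tuple has the same diagram in $\mathcal S_R$ as its image under $\pi_f$ has in $\mathcal S'_R$, unless it involves all three edges at $\rho$. Adding to $f$ the indicator of a path from $\rho$ to $\rho'$ moves the defect to $\rho'$.

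Run $\Phi$ in $\mathcal S_R$ on $d_0,d_1,\dots$, and in $\mathcal S'_R$ on $\pi_{f_0}(d_0),\pi_{f_1}(d_1),\dots$. Each $f_t$ will be determined by $d_0,\dots,d_{t-1}$, so the second sequence is also independent with distribution $P$. Before datum $t$ we maintain three conditions.

- The two runs are in the same state and have uttered the same strings.
- $\pi_{f_t}$ maps the registers of the first run to those of the second.
- The defect $\rho$ of $f_t$ is at distance more than $s$ from the set $Z$ of edges represented in the registers.

Start with $f_0=0$ and $Z=\emptyset$. The datum $d_t$ adds at most one edge to $Z$, giving $Z'$. At most one edge at $\rho$ lies in $Z'$. So the two runs see the same diagram and make the same transition.

The component of $\rho$ in $\Gamma-Z'$ has more than $s$ vertices. For otherwise it would contain no endpoint of $Z$, and would be joined to the rest of $\Gamma$ by at most one edge. By (27)b, choose $\rho'$ at distance more than $s$ from $Z'$. Its component is large for the same reason.

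By (27)a, some path avoiding $Z'$ joins $\rho$ to $\rho'$. Add its indicator to $f_t$ to obtain $f_{t+1}$. This changes nothing on $Z'$, so the three conditions hold again. ■

If $\mathcal S_R\models\theta$, then $\mathcal S_R\in\mathcal K$, and $\Phi$ converges there to $\theta$ with probability 1. If not, then $\mathcal S'_R\in\mathcal K$. By (28), $\Phi$ then converges in $\mathcal S_R$ to $\neg\theta$ with probability 1.

Let $g_n(R)$ be the probability that her $n$th conjecture in $\mathcal S_R$ is $\theta$. With probability as near 1 as desired, the first $n$ data lie in a fixed finite set. So $g_n$ is continuous on the Cantor space of all $R$.

The pointwise limit of the $g_n$ is the indicator of $\{R\mid\mathcal S_R\models\theta\}$. By Baire's theorem, this limit has a point of continuity. That is impossible, since both the set and its complement are dense. ■

### 7.5 Proof of Proposition (12)

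Assume that $mod(T)\ne\emptyset$. Call an $\exists\forall$ sentence $\varphi$ a *cue* for $\theta\in\mathrm X$ if $\theta$ holds throughout $mod(T\cup\{\varphi\})$. Lemma (43) of [Osherson *et al.*, 1994] shows that, if the problem is solvable on some $P$, then every member of $mod(T)$ satisfies a cue.

By the Löwenheim–Skolem theorem, every infinite model of $T$ satisfies a cue. By compactness, finitely many cues suffice. Let these be $\exists\bar x\forall\bar y\,\chi_i$, with corresponding sentences $\theta_i\in\mathrm X$.

The finite scientist takes up the cues in cyclic order. For the $i$th, she utters $\langle\theta_i\rangle$ and loads a fresh tuple $\bar x$. She then keeps loading fresh tuples $\bar y$ and testing $\chi_i$. At the first failure she moves to the next cue.

A tuple $\bar x$ that has a counterexample is abandoned with probability 1. Some cue has a witness, and each visit to that cue loads it with a fixed positive probability. So with probability 1 she settles on a witness for some cue, and the corresponding $\theta_i$ is true. ■

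### 7.6 Proofs of Propositions (14) and (16)

**Reports.** Labelling, recall, and all the coins of Section 7.2 use identity alone. The proof of (9) requires of instruction (7)c only that separate runs of the probe be independent and identically distributed. So (9) holds under $\tau$-reports.

In the sampling procedure of Section 7.1, replace each test of a formula other than an identity by repeated tests. Stop when, after $n$ repetitions, the frequency of "true" differs from $\tau$ by more than $\delta_n$. Answer "true" if it is above $\tau$. Here the $\delta_n$ are computable rationals that tend to 0 and satisfy $2e^{-2n\delta_n^2}\le\eta/(2n^2)$.

By the strong law, this test stops with probability 1. By Hoeffding's inequality, it errs with probability at most $\eta$. Diagrams can therefore still be sampled with any prescribed error. Hence (8) and (5) hold under $\tau$-reports, where $\Psi$ refers to the scientist with faultless data.

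**Dependence.** Use $j$ further registers to hold the initial block $\bar u$. Finitely many states record which of these individuals equal each of the last $j$ data. So the scientist can detect every recurrence of $\bar u$.

She passes on to the scientist of (5) only those data that immediately follow a recurrence. By the strong Markov property, given $\bar u$, these are independent and follow the transition law at $\bar u$. That law belongs to $\mathbf P(h,0)$. This proves (14). ■

For (16), suppose first that $P$ is long-tailed. A 1-probe succeeds by testing one individual repeatedly and following the majority of reports. Apply (9).

Suppose next that $P$ is not long-tailed, and that a finite scientist of span $k$ succeeds. As in Section 7.3, let her state record whether her conjecture is "all." Form the graph whose vertices pair a state with a pattern of identities among her registers. Its edges are her transitions under every possible identity pattern for the new datum and every combination of reports.

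In the structure where "all" is true, (26) applies with $\kappa=3^{-(k+1)}$. So some finite sequence of data and reports commits her to "all" forever. The same sequence has positive probability in the other structure, where she therefore fails. ■

## References

[Berg *et al.*, 2023] T. Berg, O. Ordentlich, & O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2023.

[Bollobás, 1988] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 9:241–244, 1988.

[Bollobás, 2001] B. Bollobás. *Random Graphs.* Cambridge University Press, second edition, 2001.

[Cai *et al.*, 1992] J.-Y. Cai, M. Fürer, & N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

[Cover, 1969] T. M. Cover. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 40:828–835, 1969.

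[Freivalds *et al.*, 1995] R. Freivalds, E. Kinber, & C. H. Smith. On the impact of forgetting on learning machines. *J. ACM*, 42:1146–1168, 1995.

[Hella, 1996] L. Hella. Logical hierarchies in PTIME. *Inform. Comput.*, 129:1–19, 1996.

[Hellman & Cover, 1970] M. E. Hellman & T. M. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41:765–782, 1970.

[Hirschler & Cover, 1975] P. Hirschler & T. M. Cover. A finite memory test of the irrationality of the parameter of a coin. *Ann. Statist.*, 3:939–946, 1975.

[Kaminski & Francez, 1994] M. Kaminski & N. Francez. Finite-memory automata. *Theoret. Comput. Sci.*, 134:329–363, 1994.

[Kinber & Stephan, 1995] E. Kinber & F. Stephan. Language learning from texts: Mindchanges, limited memory, and monotonicity. *Inform. Comput.*, 123:224–241, 1995.

[Kleinberg *et al.*, 2026] J. Kleinberg, A. Mehrotra, A. Saberi, & G. Velegkas. On language generation in the limit with bounded memory. arXiv:2605.30324, 2026.

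[Lange & Zeugmann, 1996] S. Lange & T. Zeugmann. Incremental learning from positive data. *J. Comput. Syst. Sci.*, 53:88–103, 1996.

[Minsky, 1967] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[Mossel & Peres, 2005] E. Mossel & Y. Peres. New coins from old: Computing with unknown bias. *Combinatorica*, 25:707–724, 2005.

[Osherson *et al.*, 1994] D. Osherson, S. Weinstein, D. de Jongh, & E. Martin. Formal learning theory. ILLC Report LP-94-08, University of Amsterdam, 1994.

[von Neumann, 1951] J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Math. Series*, 12:36–38, 1951.

[Wexler & Culicover, 1980] K. Wexler & P. Culicover. *Formal Principles of Language Acquisition.* MIT Press, 1980.
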